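# SECOND- AND THIRD-ORDER ACCURACY OF THE SEQUENTIAL AND POISSON BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

The sequential bootstrap of Rao, Pathak and Koltchinskii produces resamples containing a prescribed number $m$ of the $n$ observations. Babu, Pathak and Rao studied the second-order correctness of a Poisson substitute and left that of the sequential scheme open. For both schemes, with $m/n$ bounded away from 0 and 1, we give necessary and sufficient conditions for the bootstrap of the standardized mean to have error $o(n^{-1/2})$, assuming three moments, and error $O_p(n^{-1})$, assuming four moments and a weak form of Cramér's condition. Now let $m-(1-e^{-1})n$ be bounded. Under the latter assumptions, neither scheme is third-order correct, but both become so when the resample size in the norming factor is replaced by an explicit affine function of it. For smooth functions of means, under Cramér's condition with six moments and six derivatives, the adjusted schemes agree with Efron's bootstrap within $O(n^{-3/2})$, and within $O(n^{-2})$ on symmetric intervals. Given enough moments and derivatives, a further scheme with exactly $m$ distinct observations agrees with it to any prescribed order.

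*Key words and phrases.* Sequential bootstrap, Poisson bootstrap, Edgeworth expansions, permutation statistics, third-order correctness.

## 1. Introduction

Singh (1981) proved that the bootstrap of Efron (1979) estimates the distribution of a standardized nonlattice mean with error $o(n^{-1/2})$ when the third moment is finite. This property is called second-order correctness. Babu and Singh (1984) extended it to smooth functions of means, using the expansions of Bhattacharya and Ghosh (1978), and Hall (1988) related the rate of approximation to the tails of the population. Under stronger conditions Efron's bootstrap is also *third-order correct*: it agrees within $o(n^{-1})$ with the two-term Edgeworth expansion evaluated at the sample moments. This accounts for its high accuracy on symmetric intervals; see Hall (1992).

An ordinary resample contains about $pn$ distinct observations, where $p=1-e^{-1}$. Rao, Pathak and Koltchinskii (1997) fixed this number at $m\approx pn$ by sampling sequentially, and proved consistency. Having no Edgeworth expansion for that scheme, Babu, Pathak and Rao (1999) replaced it by Poisson weights conditioned to have $m$ nonzero entries; see also Babu, Pathak and Rao (2000). Their main theorem states that this Poisson bootstrap has error $O_p(n^{-1})$ for the standardized mean, if Cramér's condition holds, five moments are finite and $m-pn$ is bounded. Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004) proved consistency for the median under a related restriction on the number of distinct observations. Higher-order properties of general exchangeable weights were studied by Haeusler, Mason and Newton (1991), Hall and Mammen (1994) and Barbe and Bertail (1995). We know of no proof of second-order correctness for the sequential scheme, and of no third-order result for either scheme.

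This paper supplies both. Theorem 3.1 determines exactly when each scheme is second-order correct for the mean, assuming three moments and $m/n$ bounded away from 0 and 1. With four moments and a weak Cramér condition it also determines when the error is $O_p(n^{-1})$. A sixth moment turns out to be necessary, so the moment assumption of the 1999 theorem needs correction. For bounded $m-pn$, Theorem 3.2 identifies the term of order $n^{-1}$ that prevents third-order correctness, and removes it. In the sequential scheme it suffices to replace the resample size $N$ by $N-1$ in the norming factor. Section 4 treats smooth functions of means, including Studentized statistics, under Cramér's condition.

Following Mason and Newton (1992), we condition on the unordered weights, which turns a resampled mean into a linear permutation statistic. Expansions for such statistics were given by Does (1983) and Schneller (1989). The multivariate version needed here is derived in the Appendix from results on permanents due to Barvinok (2017) and Roos (2020).

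## 2. Sequential resampling schemes

A resample from $X_1,\dots,X_n$ is described by weights $W=(W_1,\dots,W_n)$, where $W_i$ counts the occurrences of $X_i$. Put
$$N=\sum_{i=1}^n W_i,\qquad \bar X^*=\frac1N\sum_{i=1}^n W_iX_i .$$
The weights are independent of the data, and $P^*,E^*$ refer to the weights alone. Write
$$q=e^{-1},\qquad p=1-q,\qquad \theta=q/p,\qquad \delta_n=m-np .$$
Throughout, $m=m_n$ is nonrandom and
$$0<\liminf m/n\le\limsup m/n<1. \tag{2.1}$$
A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The letters $c,C$ denote positive constants, and $(x)_k=x(x-1)\cdots(x-k+1)$.

*Efron's bootstrap* makes $n$ independent uniform draws from $\{1,\dots,n\}$. The *sequential bootstrap* draws until $m+1$ distinct indices have appeared and discards the last draw. In the scheme $\Pi(\lambda)$, a uniformly chosen set of $m$ indices receives independent Poisson$(\lambda)$ weights conditioned to be positive, and the other weights are zero. The *Poisson bootstrap* is $\Pi(1)$. All these weights are exchangeable.

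### 2.1. The sequential bootstrap as a Poisson mixture

The following identity is a form of the classical Poisson embedding of the coupon collector's problem; see Holst (1986).

**THEOREM 2.1.** *Let $U$ have the Beta$(m+1,n-m)$ distribution and put $\Lambda=-\log(1-U)$. The sequential weights have the law of the mixture $\Pi(\Lambda)$.*

PROOF. Let $w$ have $m$ nonzero entries with sum $r$. Its probability under $\Pi(\lambda)$ and the density of $\Lambda$ are, respectively,
$$\binom nm^{-1}\frac{\lambda^r}{(e^\lambda-1)^m\prod w_i!}\qquad\text{and}\qquad (n-m)\binom nm(e^\lambda-1)^me^{-n\lambda}.$$
Their product integrates to
$$\frac{r!}{n^r\prod w_i!}\cdot\frac{n-m}{n}.$$
This is the probability that the first $r$ draws give $w$ and the next draw is new. □

### 2.2. Moments of the weights

Fix an integer $s\ge3$. Let $M=(M_1,\dots,M_s)$, where $M_k=n^{-1}\sum_i(W_i)_k$, and put
$$V=\frac1N\sum_{i=1}^n\Big(W_i-\frac Nn\Big)^2=1+\frac{M_2}{M_1}-M_1,\qquad v=\frac{n}{n-1}V .$$
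With $\mathbf 1=(1,\dots,1)$ and $\lambda_n=-\log(1-m/n)$, define the centre of $M$ by
$$M^\circ=\begin{cases}\mathbf 1&\text{(Efron)},\\ (m/(np))\,\mathbf 1&\text{(Poisson)},\\ (\lambda_n,\lambda_n^2,\dots,\lambda_n^s)&\text{(sequential)}.\end{cases}$$
Then $V(M^\circ)=2-m/(np)>2-1/p>0$ for the Poisson scheme, and $V(M^\circ)=1$ for the others. So the centres stay in a compact subset of $\{M_1>0,\ V>0\}$.

Fix a sufficiently small $\eta>0$. Call $W$ *regular* if $\|M-M^\circ\|\le\eta$, $\max W_i\le\log n$, and each of the values 0 and 1 occurs at least $\eta n$ times. For regular weights, $M_1$ and $v$ are bounded away from 0 and $\infty$.

When $\delta_n$ is bounded, put $\alpha=1/(1+\sqrt{e-1})\approx0.433$ and define the *adjusted resample size*
$$R=\begin{cases}N-1&\text{(sequential)},\\ N+\alpha(N-n)+(1-\alpha)\delta_n/p+\alpha(1-2\theta)&\text{(Poisson)}.\end{cases} \tag{2.2}$$
Since $N\ge m$, it is positive for large $n$. Let $\tilde v=vR/N$, and set
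$$(A,B)=\begin{cases}(0,0)&\text{(Efron)},\\ (-\delta_n/p,\,-\theta)&\text{(Poisson)},\\ (1,0)&\text{(sequential)}.\end{cases} \tag{2.3}$$

**THEOREM 2.2.** *The following statements hold for each of the three schemes, with expectations restricted to regular weights.*

(a) *The probability that $W$ is not regular is negligible.*

(b) *$E^*h(M)=h(M^\circ)+O(n^{-1})$, uniformly over $h$ whose derivatives of orders $0,1,2$ are bounded by 1 on the ball $\|M-M^\circ\|\le\eta$.*

(c) *If $\delta_n$ is bounded, then*
$$E^*h(v)=h(1)+n^{-1}\{Ah'(1)+(1+B/2)h''(1)\}+O(n^{-2}), \tag{2.4}$$
*uniformly over $h$ whose derivatives of orders $0,\dots,4$ are bounded by 1 on $[1/2,2]$. For the Poisson and sequential schemes, (2.4) holds for $\tilde v$ with $A=B=0$.*

PROOF. We first show that $D=M-M^\circ$ satisfies
$$E^*D=O(n^{-1}),\qquad E^*\|D\|^{2k}=O(n^{-k})\ \ (k\ge1),\qquad E^*D_iD_jD_l=O(n^{-2})\ \ (i,j,l\le2). \tag{2.5}$$

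Under $\Pi(\lambda)$, $nM$ is a sum of $m$ i.i.d. vectors, and $M_k$ has mean
$$\bar M_k(\lambda)=\frac mn\,\frac{\lambda^k}{1-e^{-\lambda}}.$$
The summands have moments of all orders. Hence (2.5) holds for $M-\bar M(\lambda)$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. This covers the Poisson scheme.

For the sequential scheme let $\varepsilon=U-m/n$. The moments of the beta law give
$$E\varepsilon=\frac{1-m/n}{n+1},\quad E\varepsilon^2=\frac{m(n-m)}{n^3}+O(n^{-2}),\quad E\varepsilon^3=O(n^{-2}),\quad E\varepsilon^{2k}=O(n^{-k}). \tag{2.6}$$
So $\Lambda$ may be confined to a compact set at negligible cost. There $\bar M(\Lambda)$ and $n\operatorname{Cov}(M\mid\Lambda)$ are smooth functions of $\varepsilon$, and the first equals $M^\circ$ at $\varepsilon=0$. Conditioning on $\Lambda$ and expanding in $\varepsilon$ gives (2.5).

For Efron's scheme, $E^*M_k=(n)_k/n^k$. The law of any $\lceil n/2\rceil$ weights has a bounded density with respect to that of i.i.d. Poisson(1) variables. Indeed, this density is a Poisson$(\lfloor n/2\rfloor)$ point probability divided by $e^{-n}n^n/n!$. Splitting each sum into halves therefore gives the even moment bounds. Also $M_1=1$, and $nM_2/2$ is the sum, over pairs of draws, of the indicators that the two draws coincide. The indicators along any forest of pairs are independent. So only a pair repeated three times, or a triangle, contributes to the third central moment of this sum, and the total is $O(n)$. This proves (2.5).

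Under $\Pi(\lambda)$ there are $n-m$ zeros and a binomial number of ones, and a weight exceeding $\log n$ has negligible probability. Together with Markov's inequality, and the same splitting for Efron's scheme, this proves (a). Restriction to regular weights thus changes the above moments negligibly, and Taylor's formula gives (b).

For (c), redefine $D=M-\mathbf 1$. Since $M^\circ=\mathbf 1+O(n^{-1})$, (2.5) remains valid. Up to $O(n^{-1})$ we have the following values.

| | $nE^*D_1$ | $nE^*D_2$ | $nE^*D_1^2$ | $nE^*D_1D_2$ | $nE^*D_2^2$ |
|---|---|---|---|---|---|
| Efron | $0$ | $-1$ | $0$ | $0$ | $2$ |
| Poisson | $\delta_n/p$ | $\delta_n/p$ | $1-\theta$ | $2-\theta$ | $6-\theta$ |
| Sequential | $e\delta_n+\frac{e-1}2$ | $2e\delta_n+2(e-1)$ | $e-2$ | $2e-3$ | $4e-2$ |

The first row follows from the pairwise independence of the coincidence indicators. The second uses $1/p=1+\theta$ and the Poisson(1) moments $EY^2=2$, $EY(Y)_2=3$, $E\{(Y)_2\}^2=7$. For the third, note that $\lambda_n=1+e\delta_n/n+O(n^{-2})$. The first two derivatives of $\bar M_k(\Lambda)$ at $\varepsilon=0$ are, up to $O(n^{-1})$,
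$$k/q-1/p\qquad\text{and}\qquad (k/q-1/p)^2+1/p^2 .$$
By (2.6), $nE^*D_k=ke\delta_n+k^2(e-1)/2+O(n^{-1})$, and the Poisson entry for $nE^*D_jD_k$ is increased by
$$pq(j/q-1/p)(k/q-1/p)=jk(e-1)-j-k+\theta .$$

Now let $v'=v\{N+a(N-n)+b\}/N$, where $a\in\{0,\alpha\}$ and $b$ is nonrandom and bounded. Then
$$v'-1=\frac{1+b}{n}+D_2+(a-2)D_1+(1-3a)D_1^2+(a-1)D_1D_2+\text{remainder}.$$
The remainder consists of a cubic form in $(D_1,D_2)$, $n^{-1}$ times a linear form, and $O(\|D\|^4+n^{-2})$. By (2.5) and the table,
$$E^*(v'-1)=\frac{A'}n+O(n^{-2}),\qquad E^*(v'-1)^2=\frac{2+B'}n+O(n^{-2}),$$
and the third and fourth moments of $v'-1$ are $O(n^{-2})$. For $a=0$, we get $(A',B')=(b,0)$ in Efron's scheme and $(A',B')=(1+b,0)$ in the sequential scheme. In the Poisson scheme,
$$A'=b-(1-a)\delta_n/p-a(1-2\theta),\qquad B'=a^2-\theta(1-a)^2 .$$
Taking $a=b=0$ gives (2.3). The choices in (2.2) give $A'=B'=0$, because $\alpha/(1-\alpha)=\sqrt\theta$. Taylor's formula for $h$ completes the proof. □

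Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let
$$H_2(x)=x^2-1,\qquad H_3(x)=x^3-3x,\qquad H_5(x)=x^5-10x^3+15x .$$
For $h(v)=\Phi(x/\sqrt v)$ we have $h'(1)=-x\phi(x)/2$ and $h''(1)=-H_3(x)\phi(x)/4$. Thus, for bounded $\delta_n$ and uniformly in $x$,
$$E^*\Phi(x/\sqrt v)=\Phi(x)-\frac{H_3(x)\phi(x)}{4n}-\frac{J(x)}n+O(n^{-2}), \tag{2.7}$$
where
$$J(x)=\Big\{\frac A2\,x+\frac B8\,H_3(x)\Big\}\phi(x). \tag{2.8}$$
With $\tilde v$ in place of $v$, the term $J$ is absent.

## 3. Second and third order correctness

Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu$, variance $\sigma^2>0$ and characteristic function $f$. Let $\gamma$ be the skewness and $\kappa=\sigma^{-4}E(X_1-\mu)^4-3$ the excess kurtosis. Write $\bar X,\sigma_n^2,\gamma_n,\kappa_n$ for the corresponding quantities of the empirical distribution. Put
$$T_n=\frac{\sqrt n(\bar X-\mu)}{\sigma},\qquad T^*=\frac{\sqrt N(\bar X^*-\bar X)}{\sigma_n},\qquad \tilde T^*=\frac{\sqrt R(\bar X^*-\bar X)}{\sigma_n},$$
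and
$$\Delta_n=\sup_x|P^*(T^*\le x)-P(T_n\le x)| .$$
The one- and two-term Edgeworth expansions are
$$\Psi_1(x;\gamma)=\Phi(x)-\frac{\gamma H_2(x)\phi(x)}{6\sqrt n},\qquad \Psi_2(x;\gamma,\kappa)=\Psi_1(x;\gamma)-\Big\{\frac{\kappa H_3(x)}{24}+\frac{\gamma^2H_5(x)}{72}\Big\}\frac{\phi(x)}n .$$
In place of Cramér's condition we use
$$\frac{t^2(1-|f(t)|)}{\log|t|}\to\infty\qquad\text{as }|t|\to\infty. \tag{3.1}$$
This implies that $X_1$ is nonlattice. It holds if $1-|f(t)|\ge c|t|^{-b}$ for large $|t|$ and some $b<2$. The latter is the weak Cramér condition of Angst and Poly (2017), which admits some laws with finitely many atoms.

The two main theorems follow.

**THEOREM 3.1.** *Consider the Poisson or the sequential bootstrap, under (2.1).*

(a) *Suppose $E|X_1|^3<\infty$. Then $\sqrt n\Delta_n\to0$ almost surely if and only if $X_1$ is nonlattice and*
$$\delta_n=o(\sqrt n)\ \ \text{(Poisson)},\qquad \gamma\delta_n=o(n)\ \ \text{(sequential)}.$$
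*The same conditions are necessary for convergence in probability.*

(b) *Suppose $EX_1^4<\infty$ and (3.1) holds. Then $\Delta_n=O_p(n^{-1})$ if and only if $EX_1^6<\infty$ and*
$$\delta_n=O(1)\ \ \text{(Poisson)},\qquad \gamma\delta_n=O(\sqrt n)\ \ \text{(sequential)}.$$

**THEOREM 3.2.** *Suppose $EX_1^4<\infty$, (3.1) holds and $\delta_n$ is bounded. For both schemes, almost surely and uniformly in $x$,*
$$P^*(T^*\le x)=\Psi_2(x;\gamma_n,\kappa_n)-n^{-1}J(x)+o(n^{-1}), \tag{3.2}$$
$$P^*(\tilde T^*\le x)=\Psi_2(x;\gamma_n,\kappa_n)+o(n^{-1}), \tag{3.3}$$
*where $J$ is given by (2.3) and (2.8). Consequently, almost surely,*
$$\sup_{x\ge0}\big|P^*(|\tilde T^*|\le x)-P(|T_n|\le x)\big|=o(n^{-1}),$$
*whereas with $T^*$ in place of $\tilde T^*$ this supremum is of exact order $n^{-1}$.*

REMARK 1. Theorem 3.1 of Babu, Pathak and Rao (1999) asserts the rate $O_p(n^{-1})$ under five moments. Part (b) above shows that six are needed. The difficulty is in their (3.5), where the sample skewness has been replaced by $\gamma$. Under their assumptions, (3.7) below and the Marcinkiewicz–Zygmund strong law give $\Delta_n=o(n^{-9/10})$ almost surely. Their conclusion of second-order correctness therefore stands.

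The proofs rest on a conditional expansion. Let $\mathcal W$ be the $\sigma$-field generated by the unordered weights. Given $\mathcal W$, the weights are a uniformly random permutation of a fixed vector. Let $\gamma_W$ and $\kappa_W$ be the skewness and excess kurtosis of the empirical distribution of $W_1,\dots,W_n$. They are smooth functions of $M$, and both equal 1 at $M=\mathbf 1$.

**PROPOSITION 1.** *The following hold almost surely, uniformly in $x$ and in regular weights.*

(a) *If $E|X_1|^3<\infty$ and $X_1$ is nonlattice, then, with $s=3$,*
$$P^*(T^*\le x\mid\mathcal W)=\Psi_1(x/\sqrt v;\ \gamma_W\gamma_n)+o(n^{-1/2}).$$

(b) *If $EX_1^4<\infty$ and (3.1) holds, then, with $s=4$,*
$$P^*(T^*\le x\mid\mathcal W)=\Psi_2(x/\sqrt v;\ \gamma_W\gamma_n,\ \kappa_W\kappa_n-6)+o(n^{-1}).$$

Its proof is deferred to the Appendix. Under the same two sets of assumptions, respectively, we have uniformly in $x$
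$$P(T_n\le x)=\Psi_1(x;\gamma)+o(n^{-1/2}),\qquad P(T_n\le x)=\Psi_2(x;\gamma,\kappa)+o(n^{-1}). \tag{3.4}$$
See Feller (1971), Section XVI.4. The second expansion is stated there under Cramér's condition, which is used only to bound $|f(u)|^n$ on $u_0\le|u|\le K\sqrt n$, for fixed $u_0,K>0$. Condition (3.1) suffices for this. Indeed, $u^{-2}\log u$ is eventually decreasing, and $|f|$ is bounded away from 1 on compact sets not containing 0. Hence
$$\frac n{\log n}\ \inf_{u_0\le|u|\le K\sqrt n}(1-|f(u)|)\to\infty, \tag{3.5}$$
and $|f|^n$ is negligible on that range.

PROOF OF THEOREM 3.1. First let $X_1$ be nonlattice. Let $V^\circ,\gamma^\circ$ be the values of $V,\gamma_W$ at $M^\circ$. In the Poisson scheme,
$$V^\circ=1-\delta_n/(np),\qquad \gamma^\circ=1+O(|\delta_n|/n).$$
In the sequential scheme, $M^\circ$ consists of the factorial moments of the Poisson$(\lambda_n)$ law. So $V^\circ=1$ and $\gamma^\circ=\lambda_n^{-1/2}$, and $|\gamma^\circ-1|$ is of exact order $|\delta_n|/n$.

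The expansions in Proposition 1 have bounded derivatives in $M$, uniformly in $x$. Theorem 2.2 therefore gives
$$P^*(T^*\le x)=\Psi_1(x/\sqrt{V^\circ};\ \gamma^\circ\gamma_n)+\text{error}. \tag{3.6}$$
Almost surely, the error is uniformly $o(n^{-1/2})$ in case (a) and $O(n^{-1})$ in case (b). Put
$$G(x)=\Psi_1(x/\sqrt{V^\circ};\gamma^\circ\gamma_n)-\Psi_1(x;\gamma),\qquad \Omega_n=|V^\circ-1|+n^{-1/2}|\gamma^\circ\gamma_n-\gamma| .$$
The mean value theorem gives $\sup|G|\le C\Omega_n$. The reverse inequality, with another constant, follows from
$$G(1)-G(-1)=2\{\Phi(1/\sqrt{V^\circ})-\Phi(1)\},\qquad G(0)=\frac{\phi(0)(\gamma^\circ\gamma_n-\gamma)}{6\sqrt n}.$$
By (3.4) and (3.6),
$$c\,\Omega_n-\epsilon_n\le\Delta_n\le C\,\Omega_n+\epsilon_n, \tag{3.7}$$
where almost surely $\epsilon_n=o(n^{-1/2})$ in case (a) and $\epsilon_n=O(n^{-1})$ in case (b). Since $\gamma_n\to\gamma$ almost surely, this proves (a) for nonlattice laws.

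For (b), take $\mu=0$ and $\sigma=1$. Four moments give $\gamma_n=n^{-1}\sum X_i^3+O_p(n^{-1/2})$. By (3.7), $n\Delta_n$ is tight if and only if $n(V^\circ-1)$ is bounded and
$$n^{-1/2}\sum_{i=1}^nX_i^3-\sqrt n\,\gamma/\gamma^\circ\quad\text{is tight}. \tag{3.8}$$
Let $f_3$ be the characteristic function of $X_1^3$. If (3.8) holds, then $|f_3(t/\sqrt n)|^{2n}\ge1/2$ for some $t>0$ and all large $n$. So $n(1-|f_3(t/\sqrt n)|^2)$ is bounded. Fatou's lemma gives $E(X_1^3-X_2^3)^2<\infty$, and hence $EX_1^6<\infty$. When this moment is finite, the central limit theorem shows that (3.8) is equivalent to boundedness of $\sqrt n\,\gamma(1-1/\gamma^\circ)$. The values of $V^\circ$ and $\gamma^\circ$ now yield (b).

It remains to exclude lattice laws in (a). Suppose $X_1$ takes values in $x_0+h\mathbb Z$. The probability $P(1\le T_n\le2)$ has a positive limit, and $T_n$ has $O(\sqrt n)$ possible values in $[1,2]$. So $P(T_n=x_n)\ge cn^{-1/2}$ for some $x_n\in[1,2]$.

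Fix the data. Since $\sum W_i(X_i-\bar X)\in(h/n)\mathbb Z$, the equation $T^*=x_n$ forces $\sqrt N$ to be a rational multiple of $h/(\sigma_nx_n)$. Let $\mathcal N_n$ be the set of positive integers with this property. They all have the same square-free part, so members of order $n$ are at least $c\sqrt n$ apart. For fixed $K\ge1$, at most $CK$ members thus lie within $K\sqrt n$ of $nM_1^\circ$.

The Berry–Esseen theorem under $\Pi(\lambda)$, together with Theorem 2.1, gives $\max_rP^*(N=r)=O(n^{-1/2})$. By (2.5) and Chebyshev's inequality,
$$P^*(N\in\mathcal N_n)\le CK^{-2}+CKn^{-1/2},$$
so this probability tends to zero.

We next use the theorem of Bolthausen (1984). If $(a_i)$ and $(b_i)$ have average 0 and average square 1, and $\pi$ is a uniform permutation, then the distribution function of the standardized sum $\sum a_{\pi(i)}b_i$ is within $Cn^{-5/2}\sum|a_i|^3\sum|b_i|^3$ of $\Phi$. Hence $P^*(T^*=x_n\mid\mathcal W)\le Cn^{-1/2}$ for regular weights. This conditional probability vanishes unless $N\in\mathcal N_n$, so $P^*(T^*=x_n)=o(n^{-1/2})$. Finally,
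$$2\Delta_n\ge P(T_n=x_n)-P^*(T^*=x_n),$$
and therefore $\liminf\sqrt n\Delta_n>0$ almost surely. □

PROOF OF THEOREM 3.2. Average Proposition 1(b) over the weights. The average of the leading term is (2.7). In the other terms, Theorem 2.2(b) lets us put $M=\mathbf 1$ and $v=1$ at a total cost $O(n^{-3/2})$. The result is
$$\Psi_2(x;\gamma_n,\kappa_n-6)-\frac{H_3(x)\phi(x)}{4n}-\frac{J(x)}n+o(n^{-1}),$$
which is (3.2). Since $R/N$ is $\mathcal W$-measurable, Proposition 1 holds for $\tilde T^*$ with $\tilde v$ in place of $v$. The same calculation gives (3.3).

On a symmetric interval the even term containing $H_2$ cancels. As $\gamma_n\to\gamma$ and $\kappa_n\to\kappa$, (3.4) shows that the two-sided error is $o(n^{-1})$ for $\tilde T^*$ and $-2J(x)/n+o(n^{-1})$ for $T^*$. The functions $x$ and $H_3(x)$ are linearly independent, and either $A=1$ or $B=-\theta$. So $\sup_{x\ge0}|J(x)|$ stays away from 0 and $\infty$. □

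## 4. Smooth functional model

Now let the $X_i$ be i.i.d. in $\mathbb R^d$, with mean $\mu$ and characteristic function $f$. Let $\Sigma_n$ be the dispersion matrix of the empirical distribution. Consider
$$T_n=\sqrt n\,g(\bar X,\mu),\qquad T^*=\sqrt N\,g(\bar X^*,\bar X),\qquad \tilde T^*=\sqrt R\,g(\bar X^*,\bar X),$$
where $g$ is real and measurable, with $g(z,z)=0$. Studentized statistics have this form, with $g(y,z)=\{H(y)-H(z)\}/\xi(y)$. Let $l(z)$ be the gradient of $g(\cdot,z)$ at $z$, and now put $\sigma_n^2=l(\bar X)'\Sigma_nl(\bar X)$. For an integer $s\ge3$ we assume:

$(C_s)$ $\quad E\|X_1\|^s<\infty$; $\ \limsup_{\|t\|\to\infty}|f(t)|<1$; $\ g$ is $s$ times continuously differentiable near $(\mu,\mu)$; and $l(\mu)\ne0$.

Write $P^E$ for $P^*$ under Efron's scheme.

**THEOREM 4.1.** *Suppose $(C_s)$ holds and $\delta_n$ is bounded. For the Poisson and the sequential bootstrap, almost surely and uniformly in $x$,*
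$$P^*(T^*\le x)-P^E(T^*\le x)=-\frac{J(x/\sigma_n)}n+O(n^{-3/2})+o(n^{-(s-2)/2}),$$
*and, uniformly in $x\ge0$,*
$$P^*(|T^*|\le x)-P^E(|T^*|\le x)=-\frac{2J(x/\sigma_n)}n+O(n^{-2})+o(n^{-(s-2)/2}).$$
*If $T^*$ is replaced by $\tilde T^*$ under $P^*$, both relations hold without the term $J$.*

Thus the adjusted schemes differ from Efron's by $o(n^{-1})$ under $(C_4)$ and by $O(n^{-3/2})$ under $(C_5)$. Under $(C_6)$ they differ from it by $O(n^{-2})$ on symmetric intervals. The adjustment (2.2) depends on neither the statistic nor the data.

Higher orders can be reached by changing the weights. Draw Efron's weights, let $\nu_j$ be the number of them equal to $j$, and put $L=m-(n-\nu_0)$. Replace $\nu_j$ by
$$\nu_j'=\nu_j-(-1)^j\binom{s+1}{j}L,\qquad 0\le j\le s+1,$$
and leave the other counts unchanged. If all the new counts are nonnegative, assign the corresponding weights to the observations in random order. Otherwise use the Poisson bootstrap. We call this the *moment-preserving scheme of order $s$*. Since $\nu_0'=n-m$, it always uses exactly $m$ distinct observations. It rests on the classical finite-difference identity
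$$\sum_{j=0}^{s+1}(-1)^j\binom{s+1}{j}j^k=0,\qquad 0\le k\le s. \tag{4.1}$$

**THEOREM 4.2.** *Suppose $(C_s)$ holds and $|m/n-p|\le1/\{3(s+1)!\}$. For the moment-preserving scheme of order $s$, almost surely,*
$$\sup_x|P^*(T^*\le x)-P^E(T^*\le x)|=o(n^{-(s-2)/2}).$$

Both theorems follow from the next proposition, which is proved in the Appendix.

**PROPOSITION 2.** *Suppose $(C_s)$ holds. Almost surely, uniformly in $x$ and in regular weights, and with $y=x/\sqrt v$,*
$$P^*(T^*\le\sigma_nx\mid\mathcal W)=\Phi(y)+\sum_{j=1}^{s-2}n^{-j/2}q_j(y;M)\phi(y)+o(n^{-(s-2)/2}).$$
*The $q_j(\cdot;M)$ are polynomials of bounded degree, and $q_1$ is even. Their coefficients depend on $n$, the data and $M$, but not otherwise on the scheme. The coefficients and their derivatives in $M$ of each fixed order are bounded on $\|M-M^\circ\|\le\eta$, uniformly for large $n$.*

PROOF OF THEOREM 4.1. Average Proposition 2 under each scheme. By (2.7), the leading terms differ by $-J(x)/n+O(n^{-2})$. By Theorem 2.2(b), under all three schemes,
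$$E^*q_j(y;M)\phi(y)=q_j(x;\mathbf 1)\phi(x)+O(n^{-1})$$
uniformly in $x$. So the $j$th terms differ by $O(n^{-1-j/2})$. Replacing $x$ by $x/\sigma_n$ gives the first relation. On a symmetric interval the term $j=1$ vanishes before averaging, because $q_1$ is even. This gives the second relation. For $\tilde T^*$, use $y=x/\sqrt{\tilde v}$ throughout. □

PROOF OF THEOREM 4.2. By the splitting argument in the proof of Theorem 2.2, outside an event of negligible probability Efron's weights are regular and
$$|\nu_j/n-e^{-1}/j!|\le n^{-1/4},\qquad 0\le j\le s+1 .$$
Then $|L|\le n/\{3(s+1)!\}+o(n)$. Since $\binom{s+1}j\le(s+1)!/j!$, we get
$$\nu_j'\ge n(e^{-1}-1/3)/j!-o(n)>0 .$$
By (4.1), there are still $n$ weights and $M$ is unchanged. So the new weights are regular with centre $\mathbf 1$. Proposition 2 gives the same expansion for the old and the new weights, and averaging completes the proof. □

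## APPENDIX

For $a\in\mathbb R^n$ write $\langle a^j\rangle=n^{-1}\sum a_i^j$. For a partition $I$ of an integer, let $\langle a\rangle_I$ be the product of $\langle a^j\rangle$ over the parts $j$ of $I$. Given $a,b\in\mathbb R^n$ and a uniform permutation $\pi$, put $Y=\sum a_{\pi(i)}b_i$, and let $\operatorname{cum}_k(Y)$ be its $k$th cumulant.

We use two known results. The first is Theorem 1.3 of Barvinok (2017): a complex square matrix whose entries all satisfy $|z_{ij}-1|\le1/2$ has nonzero permanent. The second is Lemma 4.2 of Roos (2020), which gives, for $n\ge2$,
$$|Ee^{iY}|\le\Big\{\frac1{n^2(n-1)^2}\sum_{i\ne j}\sum_{k\ne l}\cos^2\frac{(a_i-a_j)(b_k-b_l)}2\Big\}^{\lfloor n/2\rfloor/2}. \tag{A.1}$$

Bounding cumulants through a zero-free region is a familiar device; see Lebowitz, Pittel, Ruelle and Speer (2016). For another approach to cumulants of permutation statistics, see Féray (2018).

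**LEMMA 1.** (a) *If $|a_jb_i|\le\rho$ for all $i,j$, then $\log Ee^{zY}$ is analytic on $|z|\le1/(3\rho)$, and*
$$|\operatorname{cum}_k(Y)|\le n\,k!\,(3\rho)^k .$$

(b) *For fixed $k$ and $n\ge k$,*
$$\operatorname{cum}_k(Y)=n\sum_{I,I'}c_{II'}(n)\langle a\rangle_I\langle b\rangle_{I'},$$
*where $I,I'$ run over the partitions of $k$. The coefficients do not depend on $a,b$ and are bounded in $n$. In particular,*
$$|\operatorname{cum}_k(Y)|\le C_k\,n\,\langle|a|^k\rangle\langle|b|^k\rangle .$$

PROOF. The number $n!\,Ee^{zY}$ is the permanent of the matrix $(e^{za_jb_i})$. As $e^{1/3}-1<1/2$, it has no zero on a neighbourhood of the stated disc. On that disc $\log Ee^{zY}$ has real part at most $n/3$, and it vanishes at 0. By the Borel–Carathéodory inequality, its $k$th Taylor coefficient is at most $(2n/3)(3\rho)^k$ in modulus. This proves (a).

The $k$th cumulant is a symmetric homogeneous polynomial of degree $k$ in $a$, and also in $b$. Products of power sums form a basis of such polynomials, which gives the representation in (b).

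Suppose that $\max|c_{II'}(n)|\to\infty$ along a subsequence. Divide by this maximum and pass to a limit. We obtain a nonzero polynomial
$$\sum_{I,I'} c_{II'}\prod_{j\in I}x_j\prod_{j\in I'}y_j$$
on $\mathbb R^k\times\mathbb R^k$. Every probability law on $[-1,1]$ is a limit of empirical laws of vectors in $[-1,1]^n$. So, by (a) with $\rho=1$, the polynomial vanishes whenever $x$ and $y$ list the first $k$ moments of two such laws. These moment vectors form a set with nonempty interior, a contradiction. The last assertion follows from Lyapunov's inequality. □

In the next two lemmas, $X_1\in\mathbb R^d$ has a nonsingular dispersion matrix and $E\|X_1\|^s<\infty$, where $s\ge3$. Choose any matrix $\Gamma_n$ such that $\Gamma_n\Sigma_n\Gamma_n'$ is the identity, and put
$$c_i=\Gamma_n(X_i-\bar X),\qquad S=N^{-1/2}\sum_{i=1}^n W_ic_i,\qquad \psi(t)=E^*(e^{it'S}\mid\mathcal W).$$
Almost surely, for large $n$, the matrices $\Gamma_n$ and $\Gamma_n^{-1}$ are bounded and $\sum\|c_i\|^s=O(n)$. In particular $\max\|c_i\|=O(n^{1/3})$. All estimates below hold almost surely for large $n$, uniformly in regular weights.

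Given $\mathcal W$, $t'S$ is a statistic $Y$ with $a=W$ and $b_i=t'c_i/\sqrt N$. It has mean 0 and variance $v\|t\|^2$. By Lemma 1(b),
$$\operatorname{cum}_k(t'S)=n^{-(k-2)/2}\chi_k(t),\qquad 3\le k\le s .$$
Here $\chi_k$ is a form of degree $k$. Each of its coefficients is $M_1^{-k/2}$ times a polynomial in $M$ whose own coefficients are bounded and depend only on $n$ and the data. Define polynomials $P_j$ and a function $\psi_s$ by
$$\exp\Big\{\sum_{k=3}^s\frac{z^{k-2}\chi_k(t)}{k!}\Big\}=\sum_{j\ge0}z^jP_j(t),\qquad \psi_s(t)=e^{-v\|t\|^2/2}\sum_{j=0}^{s-2}n^{-j/2}P_j(it).$$

**LEMMA 2.** *For $\|t\|\le\log n$,*
$$|\psi(t)-\psi_s(t)|\le C\|t\|\,n^{-(s-2)/2-1/7}.$$

PROOF. Lemma 1(a) applies with $\rho=C\|t\|n^{-1/6}\log n=o(1)$. So the cumulant series for $\log\psi(t)$ converges, and its terms with $k>3s$ have total modulus at most $2n(3\rho)^{3s+1}$. For $s<k\le3s$ we have $n^{-1}\sum\|c_i\|^k\le Cn^{(k-s)/3}$, and Lemma 1(b) gives
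$$|\operatorname{cum}_k(t'S)|\le C(\|t\|\log n)^k\,n^{-(s-2)/2-(k-s)/6}.$$
Hence
$$\log\psi(t)=-\frac{v\|t\|^2}2+\sum_{k=3}^s\frac{\chi_k(it)}{k!\,n^{(k-2)/2}}+O\big(\|t\|\,n^{-(s-2)/2-1/6}(\log n)^C\big).$$
Now exponentiate. The terms omitted from $\psi_s$ contribute $O(\|t\|n^{-(s-1)/2}(\log n)^C)$, and the lemma follows. □

**LEMMA 3.** *Let $t_n$ grow at most polynomially. Suppose that, for all $u_0,K>0$,*
$$\frac n{\log n}\ \inf\{1-|f(u)|:\ u_0\le\|u\|\le Kt_n/\sqrt n\}\to\infty .$$
*Then $\sup\{|\psi(t)|:\log n\le\|t\|\le t_n\}$ is negligible.*

PROOF. Let $f_n$ be the empirical characteristic function and put $u=\Gamma_n't/\sqrt N$. Then $\|u\|$ is of exact order $\|t\|/\sqrt n$. In (A.1), a proportion at least $2\eta^2$ of the pairs of weights differ by exactly 1. Also, the average of $1-\cos u'(X_k-X_l)$ over $k\ne l$ is at least $1-|f_n(u)|^2$. Therefore
$$|\psi(t)|\le\exp\{-cn(1-|f_n(u)|)\}. \tag{A.2}$$
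The third sample moments are bounded, so Taylor's formula gives $1-|f_n(u)|\ge c\|u\|^2$ on some ball $\|u\|\le u_0$. There (A.2) is at most $\exp\{-c(\log n)^2\}$.

For larger $u$ it suffices to prove that, for each fixed $k$, almost surely for large $n$,
$$n(1-|f_n(u)|)\ge\tfrac12n(1-|f(u)|)-C\log n\qquad\text{for all }\|u\|\le n^k. \tag{A.3}$$
The left side is the minimum over $\omega\in[0,2\pi]$ of $\sum\xi_j$, where $\xi_j=1-\cos(u'X_j-\omega)$. These variables lie in $[0,2]$ and have mean at least $1-|f(u)|$. Since $e^{-\xi/2}\le1-\xi/4$ on $[0,2]$, Markov's inequality gives
$$P\Big(\sum_{j=1}^n\xi_j\le\tfrac12nE\xi_1-x\Big)\le e^{-x/2}.$$
Apply this with $x=C\log n$, for large $C$, on a grid of mesh $1/n$ in $(u,\omega)$. The grid has polynomially many points. Moving to the nearest one changes $\sum\xi_j$ by at most $Cn^{-1}\sum(1+\|X_j\|)=O(1)$. The Borel–Cantelli lemma gives (A.3). □

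PROOF OF PROPOSITION 1. Here $d=1$ and $S=T^*$. Fix an integer $K$ and let $t_n=Kn^{(s-2)/2}$. The hypothesis of Lemma 3 holds for $s=3$ because $X_1$ is nonlattice, and for $s=4$ by (3.5). By Lemmas 2 and 3 and the Gaussian decay of $\psi_s$,
$$\int_{|t|\le t_n}\frac{|\psi(t)-\psi_s(t)|}{|t|}\,dt=o(n^{-(s-2)/2}).$$

Let $k_j=v^{-j/2}\operatorname{cum}_j(S)$. Then $\psi_3$ and $\psi_4$ are the Fourier–Stieltjes transforms of $\Psi_1(x/\sqrt v;\sqrt n\,k_3)$ and $\Psi_2(x/\sqrt v;\sqrt n\,k_3,nk_4)$. These functions have bounded derivatives. By Esseen's smoothing inequality, they approximate the conditional distribution function within $C/t_n+o(n^{-(s-2)/2})$, with $C$ independent of $K$. As $K$ is arbitrary, the error is $o(n^{-(s-2)/2})$.

To evaluate $k_3$ and $k_4$, let $a$ and $b$ be the weights and the data, each standardized to have average 0 and average square 1. Put $a_*=\langle a^4\rangle=\kappa_W+3$ and $b_*=\langle b^4\rangle=\kappa_n+3$. Grouping equal indices gives the classical permutation moments
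$$EY^2=\frac{n^2}{n-1},\qquad EY^3=\frac{n^3\gamma_W\gamma_n}{(n-1)(n-2)},$$
$$EY^4=na_*b_*+\frac{n^2\{4a_*b_*+3(n-a_*)(n-b_*)\}}{(n)_2}+n^2(n-2a_*)(n-2b_*)\Big\{\frac6{(n)_3}+\frac9{(n)_4}\Big\}.$$
Thus $\sqrt n\,k_3=\gamma_W\gamma_n+O(n^{-1})$. When $s=4$,
$$EY^4=3n^2+n\kappa_W\kappa_n+O(1),\qquad 3(EY^2)^2=3n^2+6n+O(1),$$
so $nk_4=\kappa_W\kappa_n-6+O(n^{-1})$. □

PROOF OF PROPOSITION 2. Write $r_n=n^{-(s-2)/2}$. Cramér's condition makes the dispersion matrix nonsingular. It also keeps $|f|$ away from 1 outside each neighbourhood of 0, so Lemma 3 applies with $t_n=n^{s+1}$.

Choose $\Gamma_n$ so that $l(\bar X)'\Gamma_n^{-1}=\sigma_n(1,0,\dots,0)$, and put
$$g_n(z)=g(\bar X+\Gamma_n^{-1}z,\bar X)/\sigma_n,\qquad G_n(u)=\sqrt N\,g_n(u/\sqrt N).$$
Then $T^*=\sigma_nG_n(S)$. Moreover $g_n(0)=0$, $\nabla g_n(0)=(1,0,\dots,0)'$, and the derivatives of $g_n$ up to order $s$ are uniformly bounded on a fixed ball.

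Let $\phi_v$ be the density of $d$ independent $N(0,v)$ variables. The function with Fourier transform $\psi_s$ has the form
$$\xi_s=\phi_v\sum_{j=0}^{s-2}n^{-j/2}Q_j ,$$
where the $Q_j$ are polynomials, $Q_0=1$ and $Q_1$ is odd.

Put $S'=S+n^{-s}Z$, where $Z$ is an independent standard normal vector. The $L^1$ distance between its conditional characteristic function and $\psi_s$ is $O(r_nn^{-1/7}(\log n)^{d+1})$. This follows from Lemma 2 for $\|t\|\le\log n$, from Lemma 3 for $\log n\le\|t\|\le n^{s+1}$, and from the Gaussian factors for larger $\|t\|$. By Fourier inversion, the same bound holds uniformly for the difference between the density of $S'$ and $\xi_s$. Hence, uniformly over Borel subsets $F$ of the cube $\mathcal Q=[-\log n,\log n]^d$,
$$P^*(S'\in F\mid\mathcal W)=\int_F\xi_s+o(r_n). \tag{A.4}$$

Since $\int\xi_s=1$, (A.4) shows that $S'\notin\frac12\mathcal Q$ has conditional probability $o(r_n)$. The event $\|Z\|>n$ has negligible probability, and $G_n$ has Lipschitz constant at most 2 on $\mathcal Q$. Put
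$$I(x)=\int_{\mathcal Q\cap\{G_n\le x\}}\xi_s .$$
It follows that
$$I(x-2n^{1-s})-o(r_n)\le P^*(G_n(S)\le x\mid\mathcal W)\le I(x+2n^{1-s})+o(r_n).$$
An expansion of the asserted form has a bounded derivative in $x$, so it suffices to obtain one for $I(x)$.

We use the change of variables of Bhattacharya and Ghosh (1978). On a fixed neighbourhood of 0, the map $z\mapsto(g_n(z),z_2,\dots,z_d)$ has an inverse $z\mapsto(\zeta(z),z_2,\dots,z_d)$ with uniformly bounded derivatives up to order $s$. Thus
$$I(x)=\int_{\mathcal Q'\cap\{w_1\le x\}}\xi_s\big(\sqrt N\zeta(w/\sqrt N),w_2,\dots,w_d\big)\,(\partial_1\zeta)(w/\sqrt N)\,dw,$$
where $\frac12\mathcal Q\subset\mathcal Q'\subset2\mathcal Q$. Let $\zeta_k$ be the homogeneous Taylor term of degree $k$ of $\zeta$. Then
$$\sqrt N\zeta(w/\sqrt N)=w_1+\sum_{j=1}^{s-2}N^{-j/2}\zeta_{j+1}(w)+O(n^{-(s-1)/2}\|w\|^s),$$
$$(\partial_1\zeta)(w/\sqrt N)=1+\sum_{j=1}^{s-2}N^{-j/2}\partial_1\zeta_{j+1}(w)+O(n^{-(s-1)/2}\|w\|^{s-1}).$$
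Substitute $N=nM_1$ and expand $\xi_s$ about $w$. On $\mathcal Q'$ the integrand becomes
$$\phi_v(w)\Big\{1+\sum_{j=1}^{s-2}n^{-j/2}\tilde Q_j(w)\Big\}+O\big(n^{-(s-1)/2}(\log n)^C\big).$$
The $\tilde Q_j$ are polynomials in $w$, $M$, $M_1^{-1/2}$ and $v^{-1}$. Their degrees are bounded, and their coefficients are bounded and depend only on $n$ and the data. The function
$$\phi_v\tilde Q_1=\phi_vQ_1+M_1^{-1/2}\partial_1(\zeta_2\phi_v)$$
is odd.

The remainder integrates to $o(r_n)$ over $\mathcal Q'$. The other terms may be integrated over the whole half-space $\{w_1\le x\}$ at negligible cost. This gives
$$I(x)=\Phi(y)+\sum_{j=1}^{s-2}n^{-j/2}\{\beta_j\Phi(y)+q_j(y;M)\phi(y)\}+o(r_n),\qquad \beta_j=\int\phi_v\tilde Q_j .$$
Letting $x\to\infty$ shows that $\sum n^{-j/2}\beta_j=o(r_n)$, so the terms containing $\beta_j$ may be dropped. The polynomial $q_1$ is even because $\tilde Q_1$ is odd. Finally, the coefficients of the $q_j$ are polynomials in $M$, $M_1^{-1/2}$ and $v^{\pm1/2}$ with bounded coefficients, and $v=nV(M)/(n-1)$. This gives the stated dependence on $M$ and the bounds on derivatives. □
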